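\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\ZC}{\mathcal{Z}}
\newcommand{\inprod}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\begin{document}

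\title{Self-Dual Cones and Local-to-Global Exactness of SDP Relaxations for Sparse QCQPs\\ with Shared Vector Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study semidefinite programming (SDP) relaxations of sparse quadratically constrained quadratic programs (QCQPs) whose local parts share vector variables of any dimension. A family of local quadratic functions, always assumed to contain the squared norm, is called exact if every QCQP assembled from it has an exact SDP relaxation, whatever the overlaps and the right-hand sides. We prove two characterizations. First, a family that also contains the squared distance between two shared vectors is exact if and only if the shared space splits into two invariant parts with the following properties. On the first part, all negative gradients point into a common convex set with a proper recession cone. On the second, the quadratic terms are bounded below by those on the first through a common map. Second, a nonconvex homogeneous family with irreducible couplings is exact if and only if the products of its data blocks along paths preserve a self-dual cone, and this is equivalent to a matrix version of the classical cycle condition. Among the families satisfying both sets of assumptions, the maximal exact ones correspond one-to-one to self-dual cones up to sign. The orthant gives the known sign-pattern condition, and infinitely many other classes occur from dimension three on. Every inexact family with rational data has an NP-hard feasibility problem.
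\end{abstract}

\noindent{\bf Key words.}
Quadratically constrained quadratic program, exact SDP relaxation, sparse optimization, local-to-global exactness, sign-pattern condition, self-dual cone, invariant convex set.

\medskip

\noindent{\bf AMS Classification.} 90C20, 90C22, 90C26, 15B48.

\section{Introduction}\label{sec:intro}

The semidefinite programming (SDP) relaxation of Shor \cite{Shor} is a basic tool for nonconvex quadratically constrained quadratic programs (QCQPs). It always gives a lower bound on the optimal value, and it solves the QCQP when it has an optimal solution of rank at most one. The relaxation is then called exact. One would like to recognize exactness from the data before solving the problem.

Known sufficient conditions use the number of constraints \cite{Pataki}, the geometry of the Lagrange multipliers \cite{BurerYe,WangKK}, the sparsity graph \cite{Azuma}, or the rank-one-generated property \cite{Argue}. Two classical conditions allow any number of inequality constraints and any right-hand sides. One is convexity. The other is the sign-pattern condition of Kim and Kojima \cite{KimKojima}, which Sojoudi and Lavaei \cite{SojoudiLavaei} expressed through the signs of the data around the cycles of the sparsity graph.

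Kojima, Kim and Arima \cite{KKA}, extending their work on separable problems \cite{KKAsep}, showed that such conditions can be combined across the cliques of a sparse QCQP. They freeze the entries of the SDP solution that are shared by different cliques and replace each local matrix by one of rank at most one. This cannot succeed if the frozen matrix on an overlap has rank two or more, so their applications assume that two cliques share at most one variable. They conclude by asking for more local classes that can be combined in this way.

This paper asks which local classes can be combined freely when the shared variables are vectors in $V=\R^d$. We fix a family $\FC$ of quadratic functions of such vectors, containing $\|x_1\|^2$. We call $\FC$ \emph{exact} if every QCQP assembled from copies of its members has an exact SDP relaxation, for every pattern of overlaps and every right-hand side. The results are as follows.

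\begin{description}
\item{(a)} Suppose that $\FC$ contains $\|x_1-x_2\|^2$, so that consistency of two shared vectors can be imposed with a tolerance. Theorem~\ref{thm:main} gives a necessary and sufficient condition for exactness. The certificate consists of a subspace $W\subseteq V$, a convex set $C\subseteq W$ and a map $\rho:W^\perp\to W$, and it is checked on one local function at a time. The case $W=\{0\}$ is convexity. The case $W=V$, $C=\R^d_+$ is the sign-pattern condition.

\item{(b)} Suppose instead that $\FC$ is homogeneous and nonconvex, and that its couplings are irreducible in the sense of Section~\ref{sec:paths}. Theorem~\ref{thm:cycle} shows that $\FC$ is exact if and only if the products of its data blocks along paths preserve a self-dual cone. Equivalently, $-I$ is not a nonnegative combination of these products. For scalar variables this is the cycle condition of \cite{SojoudiLavaei}. When it fails, exactness already fails on a QCQP whose cliques contain only three shared vectors or the arguments of one local function.

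\item{(c)} Under the assumptions of both (a) and (b), the maximal exact families correspond one-to-one to the self-dual cones in $V$, up to sign (Corollary~\ref{cor:maximal}). For $d\le2$ they are the classical sign patterns in a rotated basis. For $d\ge3$ there are infinitely many others. The positive semidefinite cone, for example, gives exact QCQPs that no linear change of variables turns into convex or sign-pattern QCQPs.

\item{(d)} If $\FC$ has rational data and is not exact, then even approximate feasibility of the QCQPs assembled from it is NP-hard (Theorem~\ref{thm:hard}).
\end{description}

The shared entries are not frozen in our proofs. Sufficiency comes from a Perron--Frobenius argument which makes the Hessian of a Lagrangian positive definite. For necessity in (a), we show that exactness produces a single nonexpansive rounding rule for all shared vectors, and we read the certificate from its fixed points. For necessity in (b), we build an inexact QCQP from parallel paths whose couplings cancel.

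Several ideas come from other areas. Studying a constraint family through the operations that preserve it, and retracting to a core, is standard for constraint satisfaction over finite domains \cite{JCG}. The dichotomy of Thapper and \v{Z}ivn\'y \cite{TZ} for linear programming relaxations is the model for (d). The invariance of convex sets under resolvents is classical \cite{Brezis}, and the map $\rho$ resembles the domination of semigroups in \cite{HSU}. Matrices with a sign pattern relative to a cone are known as $Z$-transformations, or negatives of cross-positive matrices \cite{GowdaTao,SV}. Faris \cite{Faris} and Lieb \cite{Lieb} used self-dual cones to study the lowest eigenvalue of a single operator. Lemma~\ref{lem:selfdual} is an invariant version of the theorem of Barker and Foran \cite{BarkerForan} that a cone contained in its dual extends to a self-dual cone; see \cite{Protasov} for common invariant cones in general. To our knowledge, the connection between these structures and the exactness of SDP relaxations with arbitrarily many constraints is new outside the orthant case.

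Section~\ref{sec:prelim} defines families of local functions and gives two tests for exactness. Section~\ref{sec:main} proves (a) and (d), and Section~\ref{sec:homog} proves (b) and (c). Examples are given in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} discusses the scope of the results.

\section{QCQP, SDP relaxation, and families of local functions}\label{sec:prelim}

Let $V=\R^d$. We write $\Sym^p$ for the space of $p\times p$ symmetric matrices, with inner product $\inprod{A}{B}=\tr(AB)$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The convex conic hull of a set is denoted by $\cone(\cdot)$.

A cone in a Euclidean space $W$ is \emph{proper} if it is closed and convex, contains no line, and spans $W$. The dual of a cone $K\subseteq W$ is $K^*=\{u\in W: u^Tv\ge0\ (v\in K)\}$, and $K$ is \emph{self-dual} if $K=K^*$. We allow $W=\{0\}$.

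\subsection{QCQP and its SDP relaxation}

The variable is $x=(x_1,\ldots,x_n)\in V^n$, and we call $x_1,\ldots,x_n$ its \emph{groups}. Given quadratic functions $f_k(x)=x^TA_kx+2a_k^Tx$ $(k=0,\ldots,m)$ with symmetric $A_k$, and $b\in\R^m$, we consider
\begin{equation}\label{eq:QCQP}
\inf\{f_0(x) : x\in V^n,\ f_k(x)\le b_k\ (k=1,\ldots,m)\}.
\end{equation}
Constant terms can be moved to the right-hand sides and will be ignored. For $f(x)=x^TAx+2a^Tx$, put $\hat f(x,\Sigma)=f(x)+\inprod{A}{\Sigma}$. The SDP relaxation of \eqref{eq:QCQP} is
\begin{equation}\label{eq:SDP}
\inf\{\hat f_0(x,\Sigma) : x\in V^n,\ \Sigma\succeq O,\ \hat f_k(x,\Sigma)\le b_k\ (k=1,\ldots,m)\}.
\end{equation}
In the variables $x$ and $X=xx^T+\Sigma$, the functions $\hat f_k$ are linear and the condition $X\succeq xx^T$ is convex. As in \cite{KKA}, the relaxation is \emph{exact} if it has an optimal solution with $\Sigma=O$ whenever it has an optimal solution. For homogeneous data this means that some optimal $X$ has rank at most one.

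Every pair $(x,\Sigma)$ with $\Sigma\succeq O$ is the mean and covariance of a random vector $\xi$ with finite support, and then $\hat f(x,\Sigma)=\Ex f(\xi)$.

\subsection{Families of local functions}

A \emph{local function} is a quadratic function
\[
q(x_1,\ldots,x_\ell)=x^TQx+2c^Tx=\sum_{s,t=1}^{\ell}x_s^TQ_{st}x_t+2\sum_{s=1}^{\ell}c_s^Tx_s
\]
on $V^\ell$, where $Q_{ts}=Q_{st}^T\in\R^{d\times d}$. The letters $Q$, $c$ and $\ell$ always refer to the local function $q$ under discussion.

\begin{definition}\label{def:family}
A \emph{family} is a set $\FC$ of local functions that contains $\|x_1\|^2$. It may be infinite, and $\ell$ may vary. A \emph{term} is a function $q(x_{i_1},\ldots,x_{i_\ell})$ on $V^n$ with $q\in\FC$ and distinct indices $i_1,\ldots,i_\ell$. A function is \emph{assembled} from $\FC$ if it is a finite nonnegative combination of terms, and QCQP~\eqref{eq:QCQP} is assembled from $\FC$ if $f_0,\ldots,f_m$ are. The family is \emph{exact} if every QCQP assembled from it has an exact SDP relaxation.
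\end{definition}

The \emph{group graph} of an assembled QCQP has the nodes $1,\ldots,n$, two of which are adjacent if they occur in a common term. Each term thus lives on a clique, and two such cliques may share any number of groups. Groups of several kinds and sizes are covered by taking $V=V_1\oplus\cdots\oplus V_r$ and letting each argument of a local function enter through one summand only.

We call $\|x_1-x_2\|^2$ the \emph{consistency function}. The constraint $\|x_i-x_j\|^2\le\delta$ identifies two groups when $\delta=0$, and asks them to agree up to a tolerance when $\delta>0$. We state explicitly when $\FC$ is required to contain this function.

\begin{lemma}\label{lem:dominate}
A family $\FC$ is exact if and only if, for every $n$, $\bar x\in V^n$ and $\Sigma\succeq O$, there is an $x\in V^n$ such that
\begin{equation}\label{eq:dominate}
f(x)\le \hat f(\bar x,\Sigma)\quad\text{for every assembled function } f .
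\end{equation}
Such an $x$ exists if every finite subset of these inequalities has a solution.
\end{lemma}

\begin{proof}
The last assertion follows from compactness, since $\|x\|^2$ is assembled. Let $\FC$ be exact and let $f_1,\ldots,f_m$ be assembled. Take $f_0=0$ and $b_k=\hat f_k(\bar x,\Sigma)$. Then $(\bar x,\Sigma)$ is optimal for \eqref{eq:SDP}, and exactness gives an $x$ with $f_k(x)\le b_k$ for all $k$. For the converse, apply \eqref{eq:dominate} to an optimal solution of \eqref{eq:SDP}.
\end{proof}

The second test uses a familiar fact: a Lagrangian with a positive definite Hessian forces $\Sigma=O$ (compare \cite{BurerYe,WangKK}).

\begin{lemma}\label{lem:penalty}
Let $e_0\in V$ and write $e=(e_0,\ldots,e_0)$. Suppose that every assembled function $f(x)=x^TAx+2a^Tx$ satisfies
\begin{equation}\label{eq:penalty}
f(x)+\|x\|^2-2e^Tx\ \text{ is bounded below}\quad\Longrightarrow\quad A+I\succ O .
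\end{equation}
Then $\FC$ is exact.
\end{lemma}

\begin{proof}
Fix assembled functions $f_1,\ldots,f_m$, a pair $(\bar x,\bar\Sigma)$ with $\bar\Sigma\succeq O$, and $\epsilon>0$. Consider the SDP
\begin{equation}\label{eq:secondSDP}
\min\{\|x\|^2+\tr\Sigma-2e^Tx : \Sigma\succeq O,\ \hat f_k(x,\Sigma)\le \hat f_k(\bar x,\bar\Sigma)+\epsilon\ (k=1,\ldots,m)\}.
\end{equation}
Its objective has compact sublevel sets, so it has an optimal solution $(x^\epsilon,\Sigma^\epsilon)$, bounded independently of $\epsilon$. The $m$ inequalities are strict at $(\bar x,\bar\Sigma)$. Hence there are multipliers $y_k\ge0$ such that, with $f=\sum_k y_kf_k$, the pair $(x^\epsilon,\Sigma^\epsilon)$ minimizes
\[
f(x)+\|x\|^2-2e^Tx+\inprod{A+I}{\Sigma}
\]
over all $x$ and all $\Sigma\succeq O$. By \eqref{eq:penalty}, $A+I\succ O$, and therefore $\Sigma^\epsilon=O$. A limit point $x$ of $x^\epsilon$ as $\epsilon\downarrow0$ satisfies $f_k(x)\le\hat f_k(\bar x,\bar\Sigma)$ for all $k$. Now apply Lemma~\ref{lem:dominate}.
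\end{proof}

\subsection{Private variables}

A local sub-QCQP in \cite{KKA} may have variables that belong to no other clique. We model it by a \emph{list} $q_1,\ldots,q_m$ of quadratic functions of $(x,z)\in V^\ell\times\R^p$, with $q_m=\|z\|^2$. In assembling a QCQP, each copy of the list receives its own vector $z$, which is common to the $m$ functions of that copy. The \emph{reduced functions} of the list are the quadratic functions
\[
q^y(x)=\min_z\sum_{k=1}^m y_kq_k(x,z),
\]
for those $y\ge0$ for which the sum is strictly convex in $z$.

\begin{proposition}\label{prop:private}
Given a collection of lists, let $\FC$ consist of their reduced functions and $\|x_1\|^2$.
\begin{description}
\item{(i)} If all QCQPs assembled from the lists and $\|x_1\|^2$ have exact SDP relaxations, then $\FC$ is exact.
\item{(ii)} The converse holds if, for every list and every $x$, the set $P(x)=\{(q_k(x,z))_{k=1}^m : z\in\R^p\}+\R^m_+$ is convex. This is the case if every $q_k$ is convex in $z$.
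\end{description}
\end{proposition}

\begin{proof}
(i) Take finitely many terms of $\FC$ and a random vector $\xi$ in $V^n$ with finite support. Replace each reduced term $q^y$ by $\sum_k y_kq_k$ on a new copy of its list, and extend $\xi$ by the minimizing $z$. This preserves the expected value of the term. Exactness with the zero objective gives a point at which all the resulting functions are at most their expected values. Minimizing over $z$ preserves these inequalities, so Lemma~\ref{lem:dominate} applies.

(ii) Represent an optimal SDP solution by a random vector, and let $x$ be given by Lemma~\ref{lem:dominate} for its shared part. Fix a copy of a list and put $\beta_k=\Ex q_k$. Then $q^y(x)\le\Ex q^y\le y^T\beta$ for every reduced function. The set $P(x)$ is closed because $q_m=\|z\|^2$. If $\beta\notin P(x)$, separation gives $y\ge0$ with $\inf_z\sum_k y_kq_k(x,z)>y^T\beta$. The sum is then convex in $z$. A small increase of $y_m$ makes it strictly convex and keeps the strict inequality, a contradiction. Thus each copy has a $z$ with $q_k(x,z)\le\beta_k$ for all $k$.
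\end{proof}

Hence the necessary conditions below apply to the reduced functions of arbitrary lists, and the sufficient conditions allow private variables that enter convexly. From now on we work with families.

\section{Local-to-global exactness via invariant convex sets}\label{sec:main}

This section characterizes the exact families that contain the consistency function. We first introduce the condition that replaces a sign pattern.

\subsection{Inward functions}

Let $C$ be a nonempty closed convex set in a Euclidean space $E$. Its normal cone at $x\in C$ is $N_C(x)=\{u\in E : u^T(z-x)\le0\ (z\in C)\}$. A quadratic function $h$ on $E$ is \emph{inward on $C$} if
\[
u^T\nabla h(x)\ge0\qquad(x\in C,\ u\in N_C(x)).
\]
In words, $-\nabla h$ never points out of $C$. Nonnegative combinations of inward functions are inward.

\begin{lemma}\label{lem:resolvent}
Let $h(x)=x^THx+2a^Tx$ on $E$. If $h$ is inward on $C$, then
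\begin{equation}\label{eq:resolvent}
(I+\tau H)^{-1}(z-\tau a)\in C\qquad(z\in C)
\end{equation}
for every $\tau>0$ with $I+\tau H\succ O$. Conversely, if \eqref{eq:resolvent} holds for all small $\tau>0$, then $h$ is inward on $C$.
\end{lemma}

\begin{proof}
Let $x$ minimize the strictly convex quadratic function $\tau h(x)+\|x-z\|^2$ over $C$. Then $u=-\tau\nabla h(x)-2(x-z)$ lies in $N_C(x)$, and
\[
-\|u\|^2=\tau u^T\nabla h(x)+2u^T(x-z)\ge0 .
\]
Thus $u=0$, so $x$ is the point in \eqref{eq:resolvent}. Conversely, that point equals $z-\frac{\tau}{2}\nabla h(z)+O(\tau^2)$. If it lies in $C$ for all small $\tau$, then $u^T\nabla h(z)\ge0$ for all $u\in N_C(z)$.
\end{proof}

We use two facts about the recession cone $R$ of a nonempty closed convex set $C$ \cite[Theorems 8.2 and 9.1]{Rockafellar}. First, $R$ consists of the limits of sequences $z_j/\tau_j$ with $z_j\in C$ and $\tau_j\to\infty$. Second, if $\Pi$ is a linear map with $R\cap\ker\Pi=\{0\}$, then $\Pi C$ is closed and has recession cone $\Pi R$.

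\subsection{Characterization of exact families}

A subspace $W\subseteq V$ is \emph{$\FC$-invariant} if $Q_{st}W\subseteq W$ for all blocks of all $q\in\FC$. Since $Q_{ts}=Q_{st}^T$, the subspace $W^\perp$ is then also $\FC$-invariant. A map defined on single groups is applied to a tuple one component at a time.

\begin{theorem}\label{thm:main}
Let $\FC$ be a family that contains the consistency function. Then $\FC$ is exact if and only if there exist an $\FC$-invariant subspace $W$, a nonempty closed convex set $C\subseteq W$ whose recession cone is proper in $W$, and a map $\rho:W^\perp\to W$, such that every $q\in\FC$ satisfies the following conditions.
\begin{description}
\item{(A)} The restriction of $q$ to $W^\ell$ is inward on $C^\ell$.
\item{(B)} $\rho(w)^TQ\,\rho(w)\le w^TQw$ for every $w\in(W^\perp)^\ell$.
\end{description}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $R$ be the recession cone of $C$. Choose $e_0\in W$ with $e_0^Tv>0$ for all $v\in R\setminus\{0\}$. We verify \eqref{eq:penalty}. The normal cones of $C^n$ are products of normal cones of $C$, so every assembled function inherits (A). It also inherits (B), and its matrix leaves $W^n$ and $(W^\perp)^n$ invariant.

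Let $f(x)=x^TAx+2a^Tx$ be assembled, and suppose that $f(x)+\|x\|^2-2e^Tx$ is bounded below. Then $H=A+I\succeq O$. Let $a'$ be the orthogonal projection of $a$ onto $W^n$, and let $P$ be the orthogonal projection onto $W^n\cap\ker H$. Boundedness gives $Pa'=Pe$.

Fix $z\in C^n$ and $v\in R^n$. Lemma~\ref{lem:resolvent}, applied in $W^n$ to $f+\|x\|^2$, gives
\[
(I+\tau H)^{-1}(z+\tau v-\tau a')\in C^n\qquad(\tau>0).
\]
On $W^n$ we have $(I+\tau H)^{-1}\to P$ as $\tau\to\infty$. Dividing by $\tau$, we obtain
\begin{equation}\label{eq:Pv}
P(v-e)\in R^n\qquad(v\in R^n).
\end{equation}
For $v=0$ this gives $0\le e^T(-Pe)=-\|Pe\|^2$, so $Pe=0$. For general $v\in R^n$ it now gives $Pv\in R^n$ and $e^TPv=0$, so $Pv=0$. Since $R^n$ spans $W^n$, we conclude that $P=O$. Thus $H$ is positive definite on $W^n$.

Choose $\theta\in[0,1)$ such that $A+\theta I$ is positive semidefinite on $W^n$. The function $f+\theta\|x\|^2$ is assembled, so (B) yields
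\[
w^T(A+\theta I)w\ \ge\ \rho(w)^T(A+\theta I)\rho(w)\ \ge\ 0\qquad(w\in(W^\perp)^n).
\]
Hence $A+\theta I\succeq O$ on $V^n$, and $A+I\succ O$. By Lemma~\ref{lem:penalty}, $\FC$ is exact.

\medskip
\emph{Necessity, Step 1: a rounding rule.} Let $\FC$ be exact. Let $\Phi$ be the set of all maps $\phi:V\times V\to V$ such that
\begin{equation}\label{eq:rule}
q\bigl(\phi(x_1,w_1),\ldots,\phi(x_\ell,w_\ell)\bigr)\le q(x)+w^TQw\qquad(q\in\FC,\ x,w\in V^\ell).
\end{equation}
For the squared norm and the consistency function, \eqref{eq:rule} reads
\begin{equation}\label{eq:lip}
\|\phi(x,w)\|^2\le\|x\|^2+\|w\|^2,\qquad
\|\phi(x,w)-\phi(x',w')\|^2\le\|x-x'\|^2+\|w-w'\|^2 .
\end{equation}
By Tychonoff's theorem, the maps satisfying the first inequality form a compact space under pointwise convergence. Each inequality in \eqref{eq:rule} defines a closed subset of this space.

Any finitely many of these subsets have a common point. To see this, create one group for each argument of each chosen inequality, and let $(\bar x_i,\bar w_i)$ be the pair that occupies argument $i$. Apply Lemma~\ref{lem:dominate} to $\bar x$ and $\Sigma=\bar w\bar w^T$. The resulting point $x$ satisfies $\|x_i\|^2\le\|\bar x_i\|^2+\|\bar w_i\|^2$. By the consistency function, $x_i=x_j$ whenever $(\bar x_i,\bar w_i)=(\bar x_j,\bar w_j)$. So we may define $\phi(\bar x_i,\bar w_i)=x_i$, and $\phi=0$ elsewhere. It follows that $\Phi$ is nonempty and compact.

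For $\phi,\psi\in\Phi$, define $(\phi*\psi)(x,w)=\phi(\psi(x,w),0)$. Two applications of \eqref{eq:rule} show that $\phi*\psi\in\Phi$. This product is associative, and it is continuous by \eqref{eq:lip}. Every nonempty compact Hausdorff topological semigroup has an idempotent \cite{Numakura}. Fix $\phi\in\Phi$ with $\phi*\phi=\phi$, and put
\[
r(x)=\phi(x,0),\qquad D=\{x\in V : r(x)=x\}.
\]
Idempotence says that all values of $\phi$ lie in $D$. The set $D$ contains $0$. It is closed and convex, being the fixed point set of a nonexpansive map of a Euclidean space.

\medskip
\emph{Step 2: the subspace and the convex set.} Let $q\in\FC$ and $z\in D^\ell$, and let $\tau>0$ satisfy $I+\tau Q\succ O$. Replacing $x$ by $r(x)$ increases neither $q(x)$ nor $\|x-z\|^2$. Hence the unique minimizer of $\tau q(x)+\|x-z\|^2$ over $V^\ell$ is fixed by $r$. That is,
\begin{equation}\label{eq:Dinv}
(I+\tau Q)^{-1}(z-\tau c)\in D^\ell\qquad(z\in D^\ell).
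\end{equation}
Let $S$ be the recession cone of $D$, and define
\[
L=S\cap(-S),\qquad R=S\cap L^\perp,\qquad W=(S-S)\cap L^\perp .
\]
By \eqref{eq:Dinv}, $(I+\tau Q)^{-1}$ maps $S^\ell$ into itself. It therefore leaves the subspaces $L^\ell$ and $(S-S)^\ell$ invariant, and so does $Q$. Thus $L$ and $S-S$ are $\FC$-invariant, and hence so is $W$. Since $S=R+L$, the cone $R$ is proper in $W$.

Let $\Pi$ be the orthogonal projection onto $W$, and put $C=\Pi D$. Since $D=(D\cap L^\perp)+L$, we have $C=\Pi(D\cap L^\perp)$. The set $D\cap L^\perp$ has recession cone $R\subseteq W$. Hence $C$ is closed and has recession cone $R$. Because $\Pi$ commutes with all blocks of $Q$, applying it to \eqref{eq:Dinv} gives $(I+\tau Q)^{-1}(z-\tau\Pi c)\in C^\ell$ for all $z\in C^\ell$. Lemma~\ref{lem:resolvent} now gives (A).

\medskip
\emph{Step 3: the map.} For $t>0$, the map $w\mapsto\phi(0,tw)/t$ is nonexpansive and vanishes at $0$. By the Arzel\`a--Ascoli theorem, these maps converge pointwise along some sequence $t\to\infty$ to a map $\rho:V\to V$. Use \eqref{eq:rule} at $(0,tw)$, divide by $t^2$, and pass to the limit. This gives the inequality in (B).

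It remains to show that $\rho$ takes its values in $W$. Since $\phi(0,tw)\in D$, we have $\rho(w)\in S$. Every $v\in L$ lies in $D$, so $\phi(v,0)=v$, and \eqref{eq:lip} gives
\[
\|\phi(0,w)-v\|^2\le\|v\|^2+\|w\|^2 .
\]
Thus $-2v^T\phi(0,w)\le\|w\|^2$ for all $v$ in the subspace $L$, which forces $\phi(0,w)\in L^\perp$ for every $w$. Consequently $\rho(w)\in S\cap L^\perp\subseteq W$.
\end{proof}

If $W=\{0\}$, Condition (A) is empty and Condition (B) says that every $q$ is convex. If $W=V$, Condition (B) holds with $\rho(0)=0$. This gives the following alternative.

\begin{corollary}\label{cor:alternative}
Assume that $\FC$ contains the consistency function and has no $\FC$-invariant subspace other than $\{0\}$ and $V$. Then $\FC$ is exact if and only if one of the following conditions holds.
\begin{description}
\item{(i)} Every $q\in\FC$ is convex.
\item{(ii)} There is a nonempty closed convex set $C\subseteq V$ with a proper recession cone such that every $q\in\FC$ is inward on $C^\ell$.
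\end{description}
\end{corollary}

\subsection{Inexact families}

We next show that a failure of exactness is never confined to infeasible problems, and that it makes the family computationally hard. The consistency function is not needed here.

\begin{theorem}\label{thm:hard}
Let $\FC$ be a family that is not exact.
\begin{description}
\item{(i)} Some feasible QCQP assembled from $\FC$ has a strictly larger optimal value than its SDP relaxation.
\item{(ii)} Assume that the members of $\FC$ have rational coefficients. Then there are a finite subfamily and an $\epsilon>0$ for which the following problem is NP-hard. Given constraints $f_k(x)\le b_k$ assembled from the subfamily with rational weights and right-hand sides, distinguish the case where they are feasible from the case where the constraints $f_k(x)\le b_k+\epsilon$ are infeasible.
\end{description}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dominate}, there is a map $F=(f_1,\ldots,f_m)$, where $f_1,\ldots,f_{m-1}$ are terms and $f_m=\|x\|^2$, such that the sets
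\[
P=\{F(x) : x\in V^n\}+\R^m_+,\qquad
\hat P=\{\hat F(x,\Sigma) : x\in V^n,\ \Sigma\succeq O\}+\R^m_+
\]
differ. We have $\hat P=\conv P$. Because of $f_m$, both sets are closed and the part of $\hat P$ below any given point is compact. Hence some $z\in\hat P\setminus P$ is minimal in $\hat P$ for the componentwise order.

Write $z$ as a convex combination of points of $P$ with positive coefficients, and let $\Delta$ be the convex hull of these points. Every point of $\Delta$ occurs with a positive coefficient in some representation of $z$, so it is minimal in $\hat P$. The set $\Delta\cap P$ is closed and not convex. It therefore contains points $u\ne v$ with $[u,v]\cap P=\{u,v\}$. By minimality, $u$ and $v$ are values of $F$, and
\[
([u,v]-\R^m_+)\cap P=\{u,v\}.
\]
The polyhedron $[u,v]-\R^m_+$ can be written as $\{p : Gp\le h\}$ with an entrywise nonnegative $G$. We include the row $p_m\le\max\{u_m,v_m\}$. The constraints $GF(x)\le h$ are assembled from $\FC$, and they hold precisely when $F(x)\in\{u,v\}$. Since $u$ and $v$ are both minimal, there are indices $i,j$ with $u_i<v_i$ and $v_j<u_j$.

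(i) Minimize $f_j$ subject to $GF(x)\le h$ and $f_i(x)\le(u_i+v_i)/2$. The optimal value is $u_j$. The SDP value is at most $(u_j+v_j)/2<u_j$.

(ii) Choose increasing affine functions $t$ of $f_i$ and $\bar t$ of $f_j$, with rational coefficients, and neighborhoods of $u$ and $v$ in which $(t,\bar t)$ is componentwise within $1/10$ of $(0,1)$ and $(1,0)$, respectively. Approximate $(G,h)$ by rational $(G',h')$ with $G'\ge0$, $G'u\le h'$ and $G'v\le h'$, keeping a row that bounds $p_m$ alone. If the approximation is close and $\epsilon\le1/10$ is small, then every $x$ satisfying $G'F(x)\le h'$ up to $\epsilon$ has $F(x)$ in one of the two neighborhoods. This follows from compactness, since $\|x\|$ is bounded.

Given a 3-SAT formula, take a separate copy of the constraints $G'F(x)\le h'$ for each Boolean variable, and interpret $u$ as true and $v$ as false. Represent a positive literal by $t$ and a negative literal by $\bar t$. For each clause, require the sum of its three functions to be at most $5/2$. This sum is at most $2.3$ for a satisfied clause and at least $2.7$ for an unsatisfied one. Hence the constraints are feasible if the formula is satisfiable, and are infeasible even with tolerance $\epsilon$ otherwise.
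\end{proof}

\section{Homogeneous families and self-dual cones}\label{sec:homog}

Throughout this section $\FC$ is \emph{homogeneous}, that is, $c=0$ for every $q\in\FC$. We show that the convex set in Theorem~\ref{thm:main} can then be replaced by a self-dual cone. For irreducible families we also obtain a criterion that refers only to the data blocks and does not require the consistency function.

\subsection{Path products and invariant cones}\label{sec:paths}

Let $\BC$ be the set of all matrices $-Q_{st}$ with $q\in\FC$ and $s\ne t$. Let $\UC$ be the set of positive definite matrices that are nonnegative combinations of diagonal blocks $Q_{ss}$ of members of $\FC$. A \emph{path product} is a matrix
\begin{equation}\label{eq:path}
B_0U_1^{-1}B_1U_2^{-1}\cdots U_p^{-1}B_p\qquad(p\ge0,\ B_j\in\BC,\ U_j\in\UC).
\end{equation}
Such products arise when the inner groups of a path are eliminated. The set $\MC$ of path products is closed under transposition. It is closed under multiplication because $I\in\UC$.

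We call $\FC$ \emph{irreducible} if $\MC$ contains a nonzero matrix and its members have no common invariant subspace other than $\{0\}$ and $V$. If $\FC$ contains the consistency function, then $I\in\BC$, and $(I+\tau Q_{ss})^{-1}\in\MC$ for small $\tau>0$. In that case irreducibility means that $\{0\}$ and $V$ are the only $\FC$-invariant subspaces.

\begin{lemma}\label{lem:selfdual}
Let $\MC'$ be a set of linear operators on a Euclidean space $W\ne\{0\}$ that contains $I$ and is closed under multiplication and transposition. Let $\SC$ be the closure of $\cone(\MC')$. The following assertions are equivalent.
\begin{description}
\item{(i)} Some proper cone is mapped into itself by every member of $\MC'$.
\item{(ii)} $\SC\cap(-\SC)=\{O\}$.
\item{(iii)} Some self-dual cone is mapped into itself by every member of $\MC'$.
\end{description}
\end{lemma}

\begin{proof}
A self-dual cone is proper, so (iii) implies (i). If $T$ and $-T$ both preserve a proper cone, then $T$ vanishes on it, so $T=O$. Thus (i) implies (ii).

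Assume (ii). The cone $\SC$ is closed under multiplication and transposition. Call a set \emph{acute} if $u^Tv\ge0$ for all its members $u,v$. By Zorn's lemma there is a maximal acute set $K$ with $\SC K\subseteq K$. By maximality it is a closed convex cone, and $K\subseteq K^*$. Moreover,
\begin{equation}\label{eq:maxacute}
x\in K^*\ \text{ and }\ x^TTx\ge0\ \ (T\in\SC)\quad\Longrightarrow\quad x\in K,
\end{equation}
because $K\cup\SC x$ is then acute and invariant.

We claim that no nonzero $T\in\SC$ vanishes on $K$. For nonzero $T\in\SC$, the powers of $T^TT/\|T\|^2$ converge to a nonzero orthogonal projection $\pi(T)\in\SC$, which vanishes on $\ker T$. If the claim fails, we can therefore choose a nonzero orthogonal projection $P\in\SC$ that vanishes on $K$ and has the least possible rank.

Let $T\in\SC$ with $PTP\ne O$, and put $Y=PTP/\|PTP\|$. Minimality of the rank gives $\pi(Y)=P$, so $Y$ acts as an orthogonal operator on the range of $P$. The averages $N^{-1}\sum_{j=1}^NY^j$ converge to the orthogonal projection $P'\in\SC$ onto the fixed space of $Y$. By (ii), some linear functional $\lambda$ satisfies $\lambda(T')\ge\|T'\|$ for all $T'\in\SC$. Hence $\lambda(P')\ge1$ and $P'\ne O$. Minimality gives $P'=P$, that is, $Y=P$. Thus $PTP$ is a nonnegative multiple of $P$ for every $T\in\SC$. A nonzero vector in the range of $P$ is orthogonal to $K$, and it belongs to $K$ by \eqref{eq:maxacute}. This contradiction proves the claim.

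Taking $T=I$ in the claim shows that $K\ne\{0\}$. Let $z$ be in the relative interior of $K$. For $v\in K\setminus\{0\}$ and small $\epsilon>0$ we have $z-\epsilon v\in K$, so $z^Tv\ge\epsilon\|v\|^2>0$. Hence $z\in\inte K^*$.

Suppose that $K\ne K^*$. The connected set $\inte K^*$ then meets both $K$ and its complement, so it contains a point $p$ of the boundary of $K$ in $W$. Let $T\in\SC$ be nonzero. By the claim, $T^Tv\ne0$ for some $v\in K$, and therefore $v^TTp=p^T(T^Tv)>0$. Thus $Tp\in K\setminus\{0\}$, and $p^TTp>0$. Since $\{T\in\SC:\|T\|=1\}$ is compact, every $x$ near $p$ satisfies the hypothesis of \eqref{eq:maxacute}. So $p\in\inte K$, a contradiction. Hence $K=K^*$.
\end{proof}

\subsection{A matrix cycle condition}

An assembled QCQP is called \emph{thin} if its group graph has a chordal extension in which every maximal clique has at most three groups or consists of the groups of one term.

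\begin{theorem}\label{thm:cycle}
Let $\FC$ be an irreducible homogeneous family with at least one nonconvex member. The following assertions are equivalent.
\begin{description}
\item{(i)} $\FC$ is exact.
\item{(ii)} Every thin QCQP assembled from $\FC$ has an exact SDP relaxation.
\item{(iii)} $-I$ is not a nonnegative combination of path products.
\item{(iv)} There is a self-dual cone $K\subseteq V$ such that $TK\subseteq K$ for every path product $T$.
\end{description}
\end{theorem}

\begin{proof}
Let $\AC$ be the linear span of $\MC\cup\{I\}$. It is an algebra closed under transposition. We use twice the fact that a dense convex subset of $\AC$ equals $\AC$. The implication (i)$\Rightarrow$(ii) is trivial.

\medskip
(ii)$\Rightarrow$(iii). Suppose that $-I\in\cone(\MC)$. Since $\MC$ is closed under multiplication, $\cone(\MC)=\AC$. We construct a thin QCQP whose relaxation is not exact.

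Call a quadratic form in two groups $x,y$ \emph{derived} if it is obtained from an assembled form in $x$, $y$ and auxiliary groups as follows. Some auxiliary groups are set to zero, and the form is minimized over the others, in which it must be positive definite. The minimizer is then linear in $(x,y)$. Different derived forms use different auxiliary groups. In the constructions below, every unspecified argument of a term is a new auxiliary group set to zero.

First, there is a derived form $x^TNx$ with $N\not\succeq O$. Take $q\in\FC$ with $Q\not\succeq O$, and let $j$ be the least index for which the leading $j\times j$ block submatrix of $Q$ is not positive semidefinite. Set the arguments after the $j$th to zero. Add $\eta\|x_s\|^2$ for each $s<j$, with $\eta>0$ so small that the form still takes a negative value. Then minimize over $x_1,\ldots,x_{j-1}$.

Next, let $T$ be the path product \eqref{eq:path}, and take a path of groups $x=z_0,z_1,\ldots,z_{p+1}=y$. For $0\le j\le p$, use a term whose cross term in $z_j,z_{j+1}$ is $-2z_j^TB_jz_{j+1}$. For $1\le j\le p$, add $\mu z_j^TU_jz_j$. For large $\mu$ the sum is positive definite in $z_1,\ldots,z_p$, and its diagonal block at $z_j$ is $\mu U_j+O(1)\in\UC$. Minimize over $z_1,\ldots,z_p$, and expand the inverse in the Schur complement as a Neumann series about its block diagonal. The resulting cross term is $-2x^TT_\mu y$, where $T_\mu$ is a convergent sum of path products, one for each walk from $z_0$ to $z_{p+1}$ through inner groups. The shortest walk dominates, so
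\[
T_\mu\in\AC,\qquad \mu^pT_\mu\to T\quad(\mu\to\infty).
\]
Take nonnegative combinations of such paths, joined in parallel between $x$ and $y$. The matrices in their cross terms form a convex cone that is dense in $\cone(\MC)=\AC$, and hence equals $\AC$. Thus, for a basis $T_1,\ldots,T_r$ of $\AC$, we obtain derived forms $g_j^\pm(x,y)$ with cross terms $\pm2x^TT_jy$.

Consider the following derived forms:
\begin{equation}\label{eq:list}
g_j^\pm(x,y),\quad g_j^\pm(x,0),\quad g_j^\pm(0,y)\quad(1\le j\le r),\qquad
\|x\|^2,\quad\|y\|^2,\quad x^TNx,\quad y^TNy .
\end{equation}
In the sum of the forms of the first three kinds, the cross terms cancel. This sum is $x^TEx+y^TE'y$ for some $E,E'\in\Sym^d$. Choose $\nu>0$ with $E+\nu I\succ O$ and $E'+\nu I\succ O$. Since $N\not\succeq O$, there are $\alpha,\alpha'>0$ such that $E+\nu I+\alpha N$ and $E'+\nu I+\alpha'N$ are positive semidefinite and singular. Let $v$ and $v'$ be unit vectors in their kernels, and put $\Sigma=\mathrm{diag}(vv^T,v'v'^T)$. We have found a combination $G$ of all the forms in \eqref{eq:list}, with positive coefficients, such that $G\ge0$ everywhere and $\hat G(0,\Sigma)=0$.

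Suppose that $(x,y)$ satisfies $g(x,y)\le\hat g(0,\Sigma)$ for every $g$ in \eqref{eq:list}. Because of $G$, all these inequalities are equalities. Hence $\|x\|=\|y\|=1$ and
\[
2x^TT_jy=g_j^+(x,y)-g_j^+(x,0)-g_j^+(0,y)=0\qquad(1\le j\le r).
\]
Then $\AC y$ is a nonzero subspace, invariant under $\MC$ and orthogonal to $x$. This contradicts irreducibility, so the inequalities have no solution.

Now replace each derived form in these inequalities by its assembled form. Add the constraint $\|z\|^2\le0$ for every group $z$ that was set to zero, and take the zero objective. This QCQP is infeasible. Its SDP relaxation has the optimal solution $(0,\Lambda\Sigma\Lambda^T)$, where $\Lambda$ is the linear map that extends $(x,y)$ by the zeros and the minimizers. So the relaxation is not exact. The group graph is built from bundles of parallel paths that meet only at $x$ or at $y$, by attaching cliques of single terms along nodes or edges. The bundles form a graph of treewidth at most two. Hence the QCQP is thin.

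\medskip
(iii)$\Rightarrow$(iv). Let $\SC$ be the closure of $\cone(\MC\cup\{I\})$. The subspace $J=\SC\cap(-\SC)$ is a two-sided ideal of $\AC$. Suppose that $J\ne\{O\}$. The common kernel of its members is invariant under $\MC$, so it is $\{0\}$. Summing $T^TT$ over a basis of $J$ gives an invertible member of $J$. Its inverse is a polynomial in it and lies in $\AC$, so $J=\AC$. Thus $\cone(\MC\cup\{I\})$ is dense in $\AC$ and equals $\AC$. In particular, $-I=T+\alpha I$ with $T\in\cone(\MC)$ and $\alpha\ge0$. Then $-I=T/(1+\alpha)$, contrary to (iii). Hence $J=\{O\}$, and Lemma~\ref{lem:selfdual} gives (iv).

\medskip
(iv)$\Rightarrow$(i). Let $K_0=\cone\{Bv : B\in\BC,\ v\in K\}$. Its span contains the range of every path product, so it equals $V$ by irreducibility. We first show that
\begin{equation}\label{eq:invpos}
u^TH^{-1}v\ge0\qquad(u,v\in K_0^n)
\end{equation}
whenever $H\succ O$ is the matrix of an assembled form. Write $H=D-E$, where $D$ is the block diagonal part of $H$. The diagonal blocks of $D$ lie in $\UC$, and the blocks of $E$ lie in $\cone(\BC)$. The rational function
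\[
\gamma(s)=u^T(D-sE)^{-1}v
\]
has the Taylor coefficients $u^TD^{-1}(ED^{-1})^jv$ at $0$. Each of them is a nonnegative combination of numbers $w^TTw'$ with $w,w'\in K$ and $T\in\MC$, so it is nonnegative. By Pringsheim's theorem \cite[Theorem IV.6]{FS}, a power series with nonnegative coefficients and finite radius of convergence $s_0$ is singular at $s_0$. But $D-sE=(1-s)D+sH\succ O$ for $0\le s\le1$. Hence the series converges at $s=1$, and \eqref{eq:invpos} follows.

Choose $e_0\in\inte K_0$. We verify \eqref{eq:penalty}. Let $x^TAx$ be assembled, put $H=A+I$, and suppose that $x^THx-2e^Tx$ is bounded below. Then $H\succeq O$, and the orthogonal projection $P$ onto $\ker H$ satisfies $Pe=0$. Since $P=\lim_{\tau\to\infty}(I+\tau H)^{-1}$, inequality \eqref{eq:invpos} gives $u^TPv\ge0$ for $u,v\in K_0^n$. For $v\in K_0^n$ and small $\epsilon>0$ we may take $u=e-\epsilon v$, and we get $-\epsilon\|Pv\|^2\ge0$. Thus $P$ vanishes on $K_0^n$, so $P=O$ and $H\succ O$. Lemma~\ref{lem:penalty} gives (i).
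\end{proof}

\subsection{Sign patterns relative to a self-dual cone}

Let $K$ be a closed convex cone in $V$. Since $N_K(v)=\{-u : u\in K^*,\ u^Tv=0\}$, the form $x^TQx$ is inward on $K^\ell$ if and only if
\begin{equation}\label{eq:Ksign}
\begin{array}{ll}
u^TQ_{st}v\le0 & (u\in K^*,\ v\in K,\ s\ne t),\\[2pt]
u^TQ_{ss}v\le0 & (u\in K^*,\ v\in K,\ u^Tv=0).
\end{array}
\end{equation}
Indeed, these are the inwardness conditions at points with one nonzero group, and the general condition is a sum of them. We call \eqref{eq:Ksign} the \emph{$K$-sign pattern}. For $K=\R^d_+$ it says that all off-diagonal entries of $Q$ are nonpositive, which is the condition of \cite{KimKojima}.

\begin{lemma}\label{lem:Ksign}
Let $\FC$ be a homogeneous family that contains the consistency function, and let $K\subseteq V$ be a closed convex cone. Every member of $\FC$ has the $K$-sign pattern if and only if $TK\subseteq K$ for every path product $T$.
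\end{lemma}

\begin{proof}
The first line of \eqref{eq:Ksign} says that $BK\subseteq K$ for all $B\in\BC$. If the second line holds, then $x^T(U-I)x$ is inward on $K$ for every $U\in\UC$. Lemma~\ref{lem:resolvent} with $\tau=1$ gives $U^{-1}K\subseteq K$, so all path products preserve $K$. Conversely, $(I+\tau Q_{ss})^{-1}$ is a path product for small $\tau>0$. If these matrices preserve $K$, Lemma~\ref{lem:resolvent} gives the second line.
\end{proof}

\begin{theorem}\label{thm:homog}
Let $\FC$ be a homogeneous family that contains the consistency function. Then $\FC$ is exact if and only if there exist an $\FC$-invariant subspace $W$, a cone $K$ that is self-dual in $W$, and a map $\rho:W^\perp\to W$, such that every $q\in\FC$ satisfies (B) and its restriction to $W^\ell$ has the $K$-sign pattern.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main} with $C=K$. For necessity, take $W$, $C$ and $\rho$ from that theorem, and let $R$ be the recession cone of $C$. We may assume that $W\ne\{0\}$, and we restrict $\FC$ to $W$. By Lemma~\ref{lem:resolvent}, the linear maps $(I+\tau Q)^{-1}$ preserve $C^\ell$ for small $\tau>0$, and hence they preserve $R^\ell$. So every restricted form has the $R$-sign pattern. By Lemma~\ref{lem:Ksign}, the path products of the restricted family preserve the proper cone $R$. By Lemma~\ref{lem:selfdual}, they preserve a self-dual cone $K$. A second use of Lemma~\ref{lem:Ksign} completes the proof.
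\end{proof}

For a self-dual cone $K\subseteq V$, let $\ZC(K)$ be the set of all homogeneous local functions with the $K$-sign pattern. It contains $\pm\|x_1\|^2$ and the consistency function.

\begin{corollary}\label{cor:maximal}
\mbox{}
\begin{description}
\item{(i)} An irreducible homogeneous family that contains the consistency function is exact if and only if its members are all convex or it is contained in $\ZC(K)$ for some self-dual cone $K\subseteq V$.
\item{(ii)} Each $\ZC(K)$ is irreducible, has nonconvex members, and is maximal among the exact homogeneous families. Moreover, $\ZC(K)=\ZC(K')$ if and only if $K'=\pm K$.
\end{description}
\end{corollary}

\begin{proof}
Assertion (i) is Theorem~\ref{thm:homog} with $W=\{0\}$ or $W=V$.

For (ii), note that $\ZC(K)$ contains $-(p^Tx_1)(p'^Tx_2)$ for all $p,p'\in K$. The matrices $pp'^T$ span $\R^{d\times d}$, so every family containing $\ZC(K)$ is irreducible and has nonconvex members. By (i), $\ZC(K)$ is exact, and every exact homogeneous family containing it lies in some $\ZC(K')$. If $\ZC(K)\subseteq\ZC(K')$, then $(p^Tu)(p'^Tv)\ge0$ for all $p,p'\in K$ and $u,v\in K'$. So $p^Tu$ does not change sign on $K\times K'$, which means that $K'\subseteq K$ or $K'\subseteq-K$. Taking duals gives $K'=\pm K$. Finally, $\ZC(-K)=\ZC(K)$.
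\end{proof}

The self-dual cones in $\R$ and $\R^2$ are the half-lines and the rotated quadrants. In $\R^3$ there are the second-order cone and polyhedral self-dual cones with every odd number $k\ge3$ of extreme rays \cite{BarkerForan}. Taking products with orthants, we obtain infinitely many linearly inequivalent self-dual cones for every $d\ge3$. Each gives its own maximal exact family.

\begin{remark}
The consistency function cannot simply be dropped from Theorem~\ref{thm:main}. Let $d=2$ and $x_1=(\xi,\zeta)$, and consider the family $\{\|x_1\|^2,\ \pm(\xi^2-\zeta^2),\ \pm\xi\zeta\}$. It is exact, because each diagonal block $X_{ii}$ can be replaced by $X_{ii}-\lambda_{\min}(X_{ii})I$, which has rank at most one. After the consistency function is added, it is inexact by Corollary~\ref{cor:maximal}, since no orthonormal basis diagonalizes both $\xi^2-\zeta^2$ and $\xi\zeta$. A certificate $(W,C,\rho)$ for the smaller family would have $W=V$, and it would also certify the larger family.
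\end{remark}

\section{Examples}\label{sec:examples}

The first two examples compare Theorem~\ref{thm:cycle} with the scalar cycle condition. The third gives an exact class based on a nonpolyhedral cone. The last two illustrate the roles of $C$ and $\rho$ in Theorem~\ref{thm:main}.

\begin{example}
Let $A_0,\ldots,A_m\in\Sym^d$, where $d\ge2$, have a connected aggregate sparsity pattern graph, and suppose that they are not all positive semidefinite. Let $\FC$ consist of $\|x_1\|^2$ and
\[
q_k(x_1,\ldots,x_d)=\sum_{s,t=1}^d[A_k]_{st}\,[x_s]_s\,[x_t]_t\qquad(k=0,\ldots,m).
\]
This describes copies of one QCQP that share corresponding scalar variables. A nonzero path product is a multiple of a matrix unit $E_{st}$. Its sign is the product of the signs of numbers $-[A_k]_{ij}$ along a walk from $s$ to $t$, where $k$ may change at each step. The family is irreducible, and $-I\in\cone(\MC)$ if and only if some closed walk has a negative sign. Thus Theorem~\ref{thm:cycle}(iii) says that every edge has a definite sign and every cycle has an even number of positive edges. This is the condition of Sojoudi and Lavaei \cite{SojoudiLavaei} that is used in \cite{KKA}.
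\end{example}

\begin{example}
For vector variables, cancellation can occur even if all coupling matrices are positive semidefinite. Let $p_1,p_2,p_3\in\R^2$ be unit vectors with $p_i^Tp_j=-1/2$ for $i\ne j$, and put $P_j=p_jp_j^T$. Let $\FC$ consist of $\|x_1\|^2$ and the three couplings $-2x_1^TP_jx_2$. With indices modulo $3$,
\[
\sum_{j=1}^3P_jP_{j+1}P_{j+2}P_j=-\frac18\sum_{j=1}^3P_j=-\frac{3}{16}I .
\]
So $\FC$ is not exact, by Theorem~\ref{thm:cycle}. Deleting any one coupling makes it exact. For instance, $p_1$ and $-p_2$ lie in a common rotated quadrant $K$, and the first two couplings belong to $\ZC(K)$.
\end{example}

\begin{example}
Let $V=\Sym^p$ with $p\ge2$, and let $K$ be the cone of positive semidefinite matrices. We write the groups as $Y_1,\ldots,Y_n\in\Sym^p$. Consider the local functions
\[
\tr(BY_1^2)\quad(B\in\Sym^p),\qquad
-\tr(Y_1MY_2M^T)\quad(M\in\R^{p\times p}),\qquad
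-\tr(GY_1)\quad(G\succeq O).
\]
The first has the $K$-sign pattern because orthogonal members $Y,Y'$ of $K$ satisfy $YY'=O$. The second has it because it is nonpositive on $K\times K$. The third has negative gradient $G\in K$. By Theorem~\ref{thm:main} with $W=V$ and $C=K$, every QCQP assembled from these functions has an exact SDP relaxation. An instance is
\[
\begin{array}{ll}
\text{minimize} & \displaystyle\sum_{i=1}^n\bigl(\tr(B_iY_i^2)-\tr(G_iY_i)\bigr)+\sum_{i\ne j}\|L_{ij}Y_i-Y_jL_{ij}\|_F^2\\[10pt]
\text{subject to} & \displaystyle\sum_{i=1}^nY_i^2=I,\qquad \tr(Y_iM_{ij}Y_jM_{ij}^T)\ge b_{ij}\quad(i\ne j),
\end{array}
\]
where $B_i\in\Sym^p$, $G_i\succeq O$, and $L_{ij}$, $M_{ij}$, $b_{ij}$ are arbitrary.

No linear change of the variables $(Y_1,\ldots,Y_n)$ makes these data convex or gives them a classical sign pattern. The equality constraint contributes the forms $\pm\sum_i\tr(BY_i^2)$ for a basis of matrices $B$, and these are not all convex. A classical sign pattern would make all of them diagonal in one basis. That basis would be orthogonal, by the case $B=I$. The operators $Y\mapsto BY+YB$ would then commute, which is false for $p\ge2$.
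\end{example}

\begin{example}
With linear terms, translates of cones do not suffice in Theorem~\ref{thm:main}, even for $d=2$. Write $x_s=(\xi_s,\zeta_s)$. Let $\FC$ consist of the squared norm, the consistency function, and
\[
-(\xi_1+1)^2,\quad -(\zeta_1+1)^2,\quad (\xi_1+1)^2-4\zeta_1,\quad (\zeta_1+1)^2-4\xi_1,\quad -(\xi_1+\zeta_1)(\xi_2+1).
\]
The only $\FC$-invariant subspaces are $\{0\}$ and $V$. Put
\[
C=\{(\xi,\zeta) : \xi\ge-1,\ \zeta\ge-1,\ \xi+\zeta\ge0\}.
\]
This set contains $0$ and has recession cone $\R^2_+$. The first, second and fifth functions have nonnegative negative gradients when their arguments lie in $C$, so they are inward. The third has negative gradient $(-2(\xi+1),4)$. This points into $C$ along each of its three edges, because $\xi\le1$ on the edge $\xi+\zeta=0$. The fourth is symmetric to the third. Hence $\FC$ is exact.

Suppose that all members were inward on the powers of $a+R$ for a proper cone $R$. By Lemma~\ref{lem:resolvent} and the first four functions, $R$ would be invariant under positive diagonal matrices, so it would be a coordinate quadrant. The negative gradients at $a$ must lie in $R$. The first four functions then force $R=\R^2_+$ and $a=(-1,-1)$. But at $(a,a)$ the fifth function has negative gradient $(-2,0)\notin R$ with respect to $x_2$.
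\end{example}

\begin{example}
Condition (B) allows the part $W^\perp$ to be nonconvex. Write $x_s=(t_s,w_s)\in\R\times\R^{d-1}$. Let $W$ be the $t$-axis, $C$ its nonnegative half, and $\rho(0,w)=(\|w\|,0)$. Conditions (A) and (B) hold for the consistency function and for
\[
\pm\|x_1\|^2,\qquad -t_1,\qquad -t_1t_2-w_1^TMw_2\quad(\|M\|\le1).
\]
They also hold for every convex quadratic function of $w_1,\ldots,w_\ell$, including every linear function of these variables. All these functions can therefore be combined, with any overlaps, without losing exactness.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

We have characterized the families of local functions that can be assembled freely into QCQPs with exact SDP relaxations, for shared vectors of any dimension. The families always contain the squared norm. One characterization assumes the consistency function, and the other assumes homogeneity and irreducibility. In both, exactness of a nonconvex family comes from a proper cone in the shared space or in a subspace of it. The classical sign-pattern condition is the case where this cone is an orthant.

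The necessity statements concern all assemblies and all right-hand sides. A particular QCQP, or all QCQPs on a particular graph, may have exact relaxations even though the family is inexact. In particular, the results do not replace conditions based on a small number of constraints, such as the third local class in \cite{KKA}.

Two questions remain open. We have not given an algorithm that finds the set $C$ or the cone $K$ from a finite family, although the recovery step \eqref{eq:secondSDP} needs only the single vector $e_0$. We also have no structural characterization of families that lack the consistency function and are reducible or inhomogeneous.

\begin{thebibliography}{99}

\bibitem{Argue} C.~J. Argue, F.~K{\i}l{\i}n\c{c}-Karzan and A.~L. Wang. Necessary and sufficient conditions for rank-one generated cones. arXiv:2007.07433, 2020.

\bibitem{Azuma} G.~Azuma, M.~Fukuda, S.~Kim and M.~Yamashita. Exact SDP relaxations of quadratically constrained quadratic programs with forest structures. arXiv:2009.02638, 2020.

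\bibitem{BarkerForan} G.~P. Barker and J.~Foran. Self-dual cones in Euclidean spaces. {\it Linear Algebra Appl.}, 13:147--155, 1976.

\bibitem{Brezis} H.~Brezis. {\it Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{BurerYe} S.~Burer and Y.~Ye. Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs. {\it Math. Program.}, 181:1--17, 2020.

\bibitem{Faris} W.~G. Faris. Invariant cones and uniqueness of the ground state for fermion systems. {\it J. Math. Phys.}, 13:1285--1290, 1972.

\bibitem{FS} P.~Flajolet and R.~Sedgewick. {\it Analytic Combinatorics}. Cambridge University Press, 2009.

\bibitem{GowdaTao} M.~S. Gowda and J.~Tao. Z-transformations on proper and symmetric cones. {\it Math. Program.}, 117:195--221, 2009.

\bibitem{HSU} H.~Hess, R.~Schrader and D.~A. Uhlenbrock. Domination of semigroups and generalization of Kato's inequality. {\it Duke Math. J.}, 44:893--904, 1977.

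\bibitem{JCG} P.~Jeavons, D.~Cohen and M.~Gyssens. Closure properties of constraints. {\it J. ACM}, 44:527--548, 1997.

\bibitem{KimKojima} S.~Kim and M.~Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. {\it Comput. Optim. Appl.}, 26:143--154, 2003.

\bibitem{KKA} M.~Kojima, S.~Kim and N.~Arima. Local-to-global exactness of SDP relaxations for sparse QCQPs. arXiv:2606.21823, 2026.

\bibitem{KKAsep} M.~Kojima, S.~Kim and N.~Arima. Separable QCQPs and their exact SDP relaxations. arXiv:2604.02968, 2026.

\bibitem{Lieb} E.~H. Lieb. Two theorems on the Hubbard model. {\it Phys. Rev. Lett.}, 62:1201--1204, 1989.

\bibitem{Numakura} K.~Numakura. On bicompact semigroups. {\it Math. J. Okayama Univ.}, 1:99--108, 1952.

\bibitem{Pataki} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. {\it Math. Oper. Res.}, 23:339--358, 1998.

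\bibitem{Protasov} V.~Yu. Protasov. When do several linear operators share an invariant cone? {\it Linear Algebra Appl.}, 433:781--789, 2010.

\bibitem{Rockafellar} R.~T. Rockafellar. {\it Convex Analysis}. Princeton University Press, 1970.

\bibitem{SV} H.~Schneider and M.~Vidyasagar. Cross-positive matrices. {\it SIAM J. Numer. Anal.}, 7:508--519, 1970.

\bibitem{Shor} N.~Z. Shor. Quadratic optimization problems. {\it Soviet J. Comput. Systems Sci.}, 25:1--11, 1987.

\bibitem{SojoudiLavaei} S.~Sojoudi and J.~Lavaei. Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure. {\it SIAM J. Optim.}, 24:1746--1778, 2014.

\bibitem{TZ} J.~Thapper and S.~\v{Z}ivn\'y. The complexity of finite-valued CSPs. {\it J. ACM}, 63(4), Article 37, 2016.

\bibitem{WangKK} A.~L. Wang and F.~K{\i}l{\i}n\c{c}-Karzan. On the tightness of SDP relaxations of QCQPs. arXiv:1911.09195, 2019.

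\end{thebibliography}

\end{document}
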